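# Removing Hidden Confounding Beyond the Experiment with One Noisy Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment reveals the bias of an observational study where the two overlap. Existing methods carry this bias to other populations by restricting how it varies with the covariates. We assume instead that both studies record one noisy measurement of the hidden confounder. Its error mechanism is unknown, but nondifferential, injective and the same for all units. The confounder may be continuous. Subject to latent overlap, its distribution and its influence on treatment and outcome may change with the covariates. We give a linear equation in observable distributions, any bounded solution of which identifies the conditional treatment effect at a covariate value that the experiment need not have sampled. If a solution lies in the chosen feature space, a two-step ridge regression is consistent. If in addition the confounder is finite or suitable bridge functions exist, the squared error is $O_p(r+1/n)$, where $r$ is the squared error of the observational regressions and $n$ is the size of the experiment. We verify these conditions in a smooth monotone model with a continuous confounder and unknown, ordinary smooth noise.

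## 1 Introduction

Trials often exclude the patients about whom decisions are hardest, such as the old and the chronically ill. Health records include these patients, but their treatments were chosen for reasons that the records capture imperfectly. We would like a small trial in one population to remove the hidden confounding in another.

Kallus, Puli and Shalit [KPS18] proposed to fit the confounded effect on the observational data, learn a correction on the experiment, and extrapolate the correction. If the bias is linear in the covariates, their estimate of the conditional average treatment effect (CATE) has squared error $O_p(r+1/n)$. Later work uses other parametric models [YZW20], Gaussian process priors [FOV+25], or a low-dimensional link between observational and experimental contrasts [Li26]. Each of these ties the bias outside the experiment to the bias inside it. Yet the features that make a patient ineligible for a trial may also change how physicians treat that patient.

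We show that it can be enough for the *measurement* of the confounder to carry over. Records usually contain a trace of the missing variable, such as a severity score or a laboratory value. The disagreement between the two studies reveals how noisy this trace is, although the confounder is never observed. That information remains useful where the confounding has a different size, shape or sign.

Our results assume a stable, injective proxy and latent overlap (Section 2).

- **Identification.** For a confounder in any standard Borel space, every bounded solution of an observable linear equation gives the correct CATE (Theorem 1). We call solvability of this equation *coverage*.
- **Estimation.** Suppose coverage holds in the chosen feature space, and either the confounder is finite or suitable bridge functions exist. Then ridge regression attains the rate $O_p(r+1/n)$ of [KPS18] at each fixed target (Theorem 2). When $r=o(1/n)$ we also obtain confidence intervals of length $O_p(n^{-1/2})$ (Theorem 3).
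- **Primitive conditions.** In a smooth model with a scalar continuous confounder and unknown, ordinary smooth additive noise, one small region of monotone confounding in the trial gives this rate at every target whose mechanisms are smooth in the confounder (Theorem 4).

The experiment is indispensable in this model, and the term $1/n$ cannot be improved (Proposition 1). The rate is perhaps the least expected part. The problem contains a deconvolution with an unknown, nonparametric error law, but no exponent is lost to it.

## 2 Setup

Each unit has covariates $X$, a proxy $W$, a binary treatment $T$, and an outcome $Y=Y(T)$. We observe $N$ iid observational units and, independently, $n\le N$ iid experimental units. The study indicator is $E$, and expectations in the two studies are $\mathbb E_{\rm obs}$ and $\mathbb E_{\rm exp}$.

We call $Z=(X,T)$ the unit's *cell*. The experimental law of $Z$ is absolutely continuous with respect to the observational one, and its support may be much smaller. The hidden confounder is $U$. All spaces are standard Borel, and versions of conditional laws are fixed throughout.

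**Definition 1 (CATE and bias).** For a target value $x$, let $\tau(x)=\mathbb E_{\rm obs}[Y(1)-Y(0)\mid X=x]$ and

$$
\omega(x)=\mathbb E_{\rm obs}[Y\mid x,T=1]-\mathbb E_{\rm obs}[Y\mid x,T=0],\qquad
\eta_t(x)=\mathbb E_{\rm obs}[Y(t)\mid x]-\mathbb E_{\rm obs}[Y\mid x,T=t].
$$

Thus $\tau=\omega+\eta_1-\eta_0$.

**Assumption 1 (Latent ignorability).** $Y(t)\perp (T,E)\mid X,U$ for $t=0,1$.

**Assumption 2 (Stable proxy).** Given $(U,X,T,E,Y(0),Y(1))$, the proxy has law $K(\cdot\mid U)$ for an unknown kernel $K$. Distinct distributions of $U$ induce distinct distributions of $W$.

**Assumption 3 (Latent overlap).** For some probability measure $\nu$, the law of $U$ given $Z=z$ has $\nu$-density $\gamma_z$ in the observational study and $\tilde\gamma_z$ in the experiment, with $C^{-1}\le\gamma_z\le C$ and $\tilde\gamma_z\le C$. The means $m_z(u)=\mathbb E[Y\mid Z=z,U=u]$ are bounded. Both treatments have positive observational probability at the target $x$.

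These assumptions allow enrollment in the experiment to depend on $U$. Taking $U=W$ recovers the usual ignorability and transportability given $(X,W)$. More generally, $K$ may copy some components of $U$ and corrupt others, and the analyst need not know which. The main restriction is that the noise in $W$ is unrelated to the covariates, treatment, outcome and study.

**Example.** Let $U$ be frailty as a physician sees it, $W$ a noisy frailty score, and $X$ age. A trial enrolls only younger patients. Among them, physicians treat the frail more often. Among older patients they spare the frail, so the bias changes sign at the edge of the trial. Our assumptions permit this, provided the score measures frailty in the same way at all ages.

## 3 Method

Fix a target cell $z_*=(x,t)$. Write $\gamma=\gamma_{z_*}$ and $m=m_{z_*}$, and let $\alpha$ be the observational density of $U$ given $X=x$. Then

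$$
\eta_t(x)=\iint Q_*\,d\nu\,d\nu,\qquad
Q_*(u,u')=\tfrac12\{m(u)-m(u')\}\{\alpha(u)\gamma(u')-\alpha(u')\gamma(u)\}. \tag{1}
$$

The bias is therefore a sum of contributions from pairs of different confounder values. The experiment supplies kernels of the same kind.

Draw an experimental unit $(Z,U,W,Y)$, and then an independent observational unit $(U',W',Y')$ from the same cell. Write $\mathbb E_{\rm pair}$ for expectation over this pair. A *contrast* is a bounded function with $\lambda(z,y,y')=-\lambda(z,y',y)$. Define

$$
\Lambda_z(u,u')=\mathbb E_{\rm pair}[\lambda(z,Y,Y')\mid Z=z,U=u,U'=u'],
$$

$$
Q_\lambda(u,u')=\tfrac12\,\mathbb E_{\rm exp}\big[\Lambda_Z(u,u')\{\tilde\gamma_Z(u)\gamma_Z(u')-\tilde\gamma_Z(u')\gamma_Z(u)\}\big].
$$

**Lemma 1.** *Under Assumptions 1–3, let $H$ be bounded and symmetric, and put $\bar H(u,u')=\iint H(w,w')K(dw\mid u)K(dw'\mid u')$. Then*

$$
\mathbb E_{\rm pair}[\lambda(Z,Y,Y')H(W,W')]=\iint Q_\lambda\bar H\,d\nu\,d\nu .
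$$

We would like a contrast with $Q_\lambda=Q_*$. Neither kernel is observed, but the following condition involves only observable distributions.

**Definition 2 (Coverage).** A contrast $\lambda$ *covers* $z_*$ if

$$
\mathbb E_{\rm pair}[\lambda(Z,Y,Y')h(W)h(W')]
=-\,\mathbb E_{\rm obs}[h(W)\mid x]\;\mathbb E_{\rm obs}[Yh(W)\mid z_*] \tag{2}
$$

for every bounded $h$ with $\mathbb E_{\rm obs}[h(W)\mid z_*]=0$.

The estimator solves the dual problem. Since $Q_\lambda$ vanishes on the diagonal, the two studies agree when units are matched on $U$. We look for signed weights on $(W,W')$ that reproduce this agreement.

Choose bounded feature maps $\phi(w)$, $g(y)$ and $\chi(z)$ into separable Hilbert spaces. We use matrix notation for operators. Norms are Hilbert–Schmidt unless marked otherwise, and $\operatorname{Alt}G=G-G^\top$. Put

$$
c=\mathbb E_{\rm obs}[\phi(W)\mid z_*],\qquad
a=\mathbb E_{\rm obs}[\phi(W)\mid x]-c,\qquad
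b=\operatorname{Cov}_{\rm obs}(\phi(W),Y\mid z_*),
$$

and $\psi(z,y,y')=\chi(z)\otimes\operatorname{Alt}\{g(y)g(y')^\top\}$. For a symmetric Hilbert–Schmidt operator $\Theta$, the weighted disagreement between the studies is

$$
M(\Theta)=\mathbb E_{\rm pair}\Big[\psi(Z,Y,Y')\big\{1+(\phi(W)-c)^\top\Theta(\phi(W')-c)\big\}\Big].
$$

We make $M(\Theta)$ small and estimate the bias by $a^\top\Theta b$. This resembles regression calibration [CRSC06]. The vector $a$ is the imbalance in the proxy, $b$ is its covariance with the outcome, and $\Theta$ acts as an inverse of the unknown covariance

$$
\Sigma=\int (k-c)(k-c)^\top\gamma\,d\nu,\qquad k(u)=\mathbb E[\phi(W)\mid U=u].
$$

To estimate $M$ we need two observational regressions,

$$
o_z=\mathbb E_{\rm obs}[g(Y)\mid z],\qquad O_z=\mathbb E_{\rm obs}[(\phi(W)-c)g(Y)^\top\mid z].
$$

Their experimental counterparts are denoted $\tilde o_z$ and $\tilde O_z$. Let $\hat M(\Theta)$ be the average over experimental units of

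$$
\hat M_i(\Theta)=\chi(Z_i)\otimes\operatorname{Alt}\Big[g(Y_i)\big\{\hat o_{Z_i}+\hat O_{Z_i}^\top\Theta(\phi(W_i)-\hat c)\big\}^\top\Big].
$$

Finally, choose a bounded operator $S$ into the feature space of $\phi$, called the *gauge*, with an estimate $\hat S$. The default is $S=I$, and Section 4 gives other choices. Set

$$
\hat\Theta=\operatorname*{argmin}_{\Theta=\Theta^\top}\ \|\hat M(\Theta)\|^2+\delta^2\|\Theta\hat S\|^2+\delta^4\|\Theta\|^2 . \tag{3}
$$

Since $\hat M$ is affine, this is a ridge regression with a unique solution.

> **Algorithm 1: Grounding through a proxy**
>
> 1. **Input:** the two samples, a target $x$, features, a gauge, and $\delta>0$.
> 2. Fit $\hat\omega(x)$ on the observational sample. For each $t$, also fit $\hat a,\hat b,\hat c,\hat o,\hat O$ on that sample, by any regression method.
> 3. For each $t$, solve (3) and set $\hat\eta_t(x)=\hat a^\top\hat\Theta\hat b$.
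> 4. **Return:** $\hat\tau(x)=\hat\omega(x)+\hat\eta_1(x)-\hat\eta_0(x)$.

Two lines of earlier work are close to this approach.

The first is causal inference with proxies. Effect restoration from one proxy requires a known error mechanism [KP14, VPW26]. Proximal inference requires two proxies in the population of interest [MGT18]. Single proxy control requires the potential outcome to be the confounder or a deterministic function of it [PRT24, XG23]. The transfer method of [ISKP25] uses one proxy of a discrete confounder and requires the target to share its outcome mechanism with the source domains. Our target has one proxy, a noisy outcome, and an outcome mechanism of its own.

The second is latent structure analysis. Within an experimental cell, $W$, $Y$ and $E$ are conditionally independent given $U$. This is the design of Hui and Walter [HW80], and of the decompositions in [Kru77, HS08, CCH10] and their causal applications [Dea23, GGSO26]. For finite $U$, identification is within reach of that theory. Linearizing a decomposition through second-order minors is also known [DL06, SD15]. Our contributions are the criterion (2) for general $U$, and an estimator that attains the parametric rate without recovering the latent model. The estimator draws on kernel moment methods [MZG+21], and the confidence interval uses primal–dual debiasing as in [BKM+23].

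## 4 Theoretical guarantees

Assumptions 1–3 are in force throughout this section. All proofs are in Appendix A.

**Theorem 1 (Identification).** *A contrast $\lambda$ covers $z_*=(x,t)$ if and only if $Q_\lambda=Q_*$ almost everywhere. Every such contrast satisfies*

$$
\eta_t(x)=\mathbb E_{\rm pair}[\lambda(Z,Y,Y')].
$$

*If both arms at $x$ are covered, then $\tau(x)$ and $\mathbb E_{\rm obs}[Y(1)-Y(0)\mid X=x,W]$ are identified.*

The solution of (2) need not be unique. Whenever a solution exists, all latent models that satisfy our assumptions and fit the data agree on the effect, whatever their confounder spaces.

For estimation, define the first-stage error by

$$
\begin{aligned}
\varepsilon^2={}&(\hat\omega(x)-\omega(x))^2+\|\hat a-a\|^2+\|\hat b-b\|^2+\|\hat c-c\|^2\\
&+\mathbb E_{\rm exp}\big[\|\chi(Z)\|^2(\|\hat o_Z-o_Z\|^2+\|\hat O_Z-O_Z\|^2)\big],
\end{aligned}
$$

where the expectation holds the fitted functions fixed. Limits are taken as $n\to\infty$, with the data distribution and the target fixed.

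**Theorem 2 (Estimation).** *Let $r\to0$ and $\delta\asymp(r+1/n)^{1/2}$. Suppose that for each $t\in\{0,1\}$:*

1. *First stage: $\varepsilon^2=O_p(r)$ and $\|\hat S-S\|_{\rm op}=O_p(\delta)$.*
2. *Coverage: $(x,t)$ is covered by a contrast $\lambda=\langle\ell,\psi\rangle$ with $\|\ell\|<\infty$.*
3. *Rich proxy features: the constants and the coordinates of $\phi$ span a dense subspace of $L^2(K\nu)$, where $K\nu$ is the law of $W$ when $U\sim\nu$.*
4. *Gauge: $a$ and $b$ lie in the range of $S$. In experimental cells with $\chi(z)\ne0$, we have $O_z=SA_z$ and $\tilde O_z=S\tilde A_z$ with $\|A_z\|+\|\tilde A_z\|$ uniformly bounded.*

*Then $\hat\tau(x)\to\tau(x)$ in probability. Suppose also:*

5. *Either $U$ takes finitely many values, or $S=\Sigma B$ for a Hilbert–Schmidt operator $B$.*

*Then*

$$
(\hat\tau(x)-\tau(x))^2=O_p(r+1/n).
$$

Condition 1 concerns ordinary regressions. The order of $r$ is needed to set $\delta$. When $r=O(1/n)$, one can take $\delta=n^{-1/2}$.

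Condition 2 replaces the nonsingular design of [KPS18]. It asks that the experiment expose enough confounding. If the two studies agree exactly in every shared cell, then $Q_\lambda=0$ for all $\lambda$, and a biased target is not covered.

Condition 3 holds for Sobolev or Gaussian kernel features on Euclidean space.

Condition 4 is automatic for $S=I$. Plain ridge regression is thus consistent for any confounder, and attains the stated rate for a finite confounder with an unknown number of values.

Condition 5 requires a better gauge when $U$ is continuous. Say that a Hilbert-valued function $f$ *has a proxy bridge* if $f(U)=\text{const}+\mathbb E[B^\top\phi(W)\mid U]$ for some Hilbert–Schmidt $B$. If $S=\int(k-c)J^\top d\nu$ and $J/\gamma$ has a proxy bridge, then $S=\Sigma B$. Writing $G_z(u)=\mathbb E[g(Y)\mid Z=z,U=u]$, there are two natural choices.

- *Finitely many experimental cells.* Let the columns of $S$ be $a$, $b$, and the columns of every $O_z$ and $\tilde O_z$. Condition 4 is automatic. Condition 5 holds if $\alpha/\gamma$, $m$, $\gamma_zG_z/\gamma$ and $\tilde\gamma_zG_z/\gamma$ have proxy bridges.
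- *General covariates.* For a bounded feature map $\zeta$, take
$$
S=\mathbb E_{\rm obs}[(\phi(W)-c)\,\zeta(Z,Y)^\top]. \tag{4}
$$
The sample average, with $\hat c$ in place of $c$, has error $O_p(\delta)$.

Neither choice requires an assumption on the decay of the eigenvalues of $\Sigma$.

For inference, split the experiment in half. Write $\hat M(\Theta)=\hat v+\hat{\mathsf A}\Theta$ and $\hat F=(\hat a\hat b^\top+\hat b\hat a^\top)/2$. For each arm, use the observational data and the first half to compute $\hat S$, $\hat\Theta$ and

$$
\hat\ell=\operatorname*{argmin}_\ell\ \|\hat{\mathsf A}^*\ell+\hat F\|^2+\delta\|\ell\|^2 .
$$

For a unit $i$ in the second half, let $\xi_i$ be the value of $\langle\hat\ell,\hat M_i(\hat\Theta)\rangle$ for $t=1$ minus its value for $t=0$. Let $\bar\xi$ and $\hat\sigma$ be the mean and standard deviation of the $\xi_i$.

**Theorem 3 (Inference).** *Suppose Conditions 1–5 hold and $r=o(1/n)$. For any fixed $\sigma_0>0$, the interval*

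$$
\hat\tau(x)+\bar\xi\ \pm\ 1.96\max(\hat\sigma,\sigma_0)\sqrt{2/n}
$$

*has length $O_p(n^{-1/2})$ and contains $\tau(x)$ with asymptotic probability at least $0.95$.*

The next result shows that one experiment can cover a nonparametric family of targets. "Smooth" means $C^\infty$ on a neighborhood of the closed domain. A noise variable is *ordinary smooth of order* $\beta\in\mathbb N$ if the modulus of its characteristic function at $s$ is at least a positive constant times $(1+|s|)^{-\beta}$.

**Theorem 4 (Primitive conditions).**

**(a) Continuous confounder.** *Let $X\in\mathbb R^p$ and $U\in[0,1]$, with $\nu$ Lebesgue measure. Suppose:*

- *$W=f_W(U)+\epsilon_W$, where $f_W$ is smooth with nonvanishing derivative.*
- *There are an open ball $\mathcal B$ and an arm $t_0$ such that $\mathcal B\times\{t_0\}$ has positive experimental probability. In these cells $Y=m_z(U)+\epsilon_Y$.*
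- *On $\overline{\mathcal B}\times\{t_0\}\times[0,1]$, the functions $m_z(u)$, $\gamma_z(u)$ and $\tilde\gamma_z(u)$ are jointly smooth, and $\partial_um_z$ and $\partial_u(\tilde\gamma_z/\gamma_z)$ do not vanish.*
- *The noises are independent of each other and of $(Z,U,E)$, and are ordinary smooth of order $\beta$.*

*Then there are features depending only on $(\beta,p,\mathcal B,t_0)$ such that, with the gauge (4), Conditions 2–5 hold at every target whose $\alpha$, $\gamma$ and $m$ are smooth in $u$.*

**(b) Finite confounder.** *Let $U$ be finite and $Y$ bounded. Take $g(y)=(1,y)^\top$, let the coordinates of $\chi$ have dense span in $L^2$ of the experimental law of $Z$, and let $\phi$ satisfy Condition 3. Define*

$$
\Xi(z)=\Big(\{m_z(u)-m_z(u')\}\{\tilde\gamma_z(u)\gamma_z(u')-\tilde\gamma_z(u')\gamma_z(u)\}\Big)_{u<u'} .
$$

*If $\mathbb E_{\rm exp}[\Xi(Z)\Xi(Z)^\top]$ is nonsingular, then Conditions 2–5 hold at every target with $S=I$.*

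In (a), the functions and both noise laws are unknown. If the trial is randomized and enrollment is independent of $U$ given $X$, then $\tilde\gamma_z/\gamma_z$ is inversely proportional to the observational probability of receiving $t_0$ given $(X,U)$. The derivative conditions then say that, somewhere in the trial, the confounder moves both treatment and outcome monotonically. At the target, neither monotonicity nor additive outcome noise is required.

In (b) with a binary confounder, nonsingularity says only that the two studies' cell means are not almost everywhere equal.

**Proposition 1 (The experiment is needed).** *There is a family of models with binary $U,W,Y$, satisfying Theorem 4(b), that share one observational distribution and have different values of $\tau(x)$. Even when that distribution is known, every estimator has mean squared error at least $c_0/n$ at some member of the family, for a constant $c_0>0$.*

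## 5 Worked example

The numbers in this section are population calculations. We report no simulations or data analysis.

Let $X$ be uniform on $[0,2]$ and let $U$ be an independent fair coin. The proxy and outcome are binary, with $P(W=1\mid U=u)=0.25+0.5u$. The experiment randomizes treatment equally among units with $X\le1$.

| Region | $P_{\rm obs}(T=1\mid x,u)$ | $\mathbb E[Y(0)\mid x,u]$ | $\mathbb E[Y(1)\mid x,u]$ |
|---|---|---|---|
| $x\le1$ | $0.25+0.5u$ | $0.2+0.6u$ | $0.2+0.6u$ |
| $x>1$ | $0.9-0.8u$ | $0.1+0.5u$ | $0.3+0.5u$ |

The bias is constant on the experimental region, so a linear correction with an intercept fits the experiment perfectly.

For our method, take $\phi(w)=w$ and $g(y)=(1,y)^\top$, and let $\chi$ indicate the treated arm. In the treated cells with $x\le1$, the moments $(\mathbb EW,\mathbb EY,\mathbb E[WY])$ are $(0.5,\,0.5,\,0.325)$ in the experiment and $(0.625,\,0.65,\,0.4625)$ in the observational study.

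At a target $x>1$, we have $(c,a,b)=(0.3,\,0.2,\,0.0225)$ for $t=1$ and $(0.7,\,-0.2,\,0.0225)$ for $t=0$. In both arms, $M(\Theta)=0$ reduces to $-0.15+0.003375\,\Theta=0$. Hence $\Theta=400/9$, $\eta_1=0.2$ and $\eta_0=-0.2$.

| Method | Value at $x>1$ |
|---|---|
| Adjust for $X$ | $-0.200$ |
| Adjust for $(X,W)$ | $-0.157$ |
| Linear grounding on $X$ | $-0.500$ |
| Linear grounding on $(X,W)$ | $-0.397$ |
| Algorithm 1 | $+0.200$ |
| True CATE | $+0.200$ |

## 6 Discussion

Under the conditions above, an experiment serves as a validation study for a confounder that nobody observes. This replaces an assumption about how bias varies across populations with an assumption about a measuring instrument, and it keeps the rate of the parametric correction.

The approach has limits. Stability of the instrument outside the experiment remains an assumption, and Assumption 2 fails if treatment responds to the noise in the proxy. Coverage is sufficient for identification, and we do not claim that it is necessary. Our guarantees hold at a fixed distribution and target. The error bound grows with $\|\ell\|$, which is large when the experiment exposes little confounding and the target has much. Inference that is uniform over such cases, and rates for effects conditional on $W$ as well as $X$, remain open.

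## A Proofs

Constants $C$ may change from line to line. We write $\gamma(f)=\int f\gamma\,d\nu$, and similarly for other densities. For a kernel $Q$, put $Q(f,f')=\iint Q(u,u')f(u)f'(u')\,d\nu\,d\nu$.

### Proof of Lemma 1

Given $Z=z$, the pair $(U,U')$ has density $\tilde\gamma_z(u)\gamma_z(u')$. By Assumption 2, the proxies are independent of the outcomes given $(Z,U,U')$. The left side therefore equals

$$
\mathbb E_{\rm exp}\iint\Lambda_Z(u,u')\bar H(u,u')\tilde\gamma_Z(u)\gamma_Z(u')\,d\nu\,d\nu .
$$

By Assumption 1, the law of the outcome given $(Z,U)$ is the same in both studies, so $\Lambda_z$ is antisymmetric. Average the display with its copy under $u\leftrightarrow u'$. ∎

### Proof of Theorem 1

For bounded $h$, let $f(u)=\int h\,dK(\cdot\mid u)$. The centering condition in Definition 2 is $\gamma(f)=0$. Under it, (1) gives

$$
Q_*(f,f)=\alpha(mf)\gamma(f)-\alpha(f)\gamma(mf)=-\alpha(f)\gamma(mf),
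$$

which is the right side of (2). By Lemma 1, coverage says exactly that $D=Q_\lambda-Q_*$ satisfies $D(f,f)=0$ for all such $f$. In particular, $D=0$ implies coverage. We prove the converse.

*Step 1: $D$ has rank at most two.* The functions $f$ arising from bounded $h$ are dense in $L^2(\nu)$. Indeed, a function orthogonal to all of them defines a signed measure of total mass zero that $K$ maps to zero, so it vanishes by Assumption 2. Subtracting constants shows that the centered $f$ are dense in $\{f:\gamma(f)=0\}$.

The kernel $D$ is bounded and symmetric. By continuity and polarization, $D(f-\gamma(f),f'-\gamma(f'))=0$ for all $f,f'\in L^2(\nu)$. Expanding gives

$$
D(f,f')=\gamma(f)e(f')+e(f)\gamma(f'),\qquad e(f)=D(f,1)-\tfrac12D(1,1)\gamma(f). \tag{5}
$$

The functional $e$ is integration against a finite signed measure.

*Step 2: $D$ vanishes along the diagonal.* Take refining finite partitions $\mathcal A_j$ that generate the $\sigma$-field of $U$, and ignore their null cells. For bounded $f$, martingale convergence gives

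$$
\sum_{A\in\mathcal A_j}\frac1{\nu(A)}\iint_{A\times A}|f(u)-f(u')|\,d\nu\,d\nu
\le2\big\|f-\mathbb E_\nu[f\mid\mathcal A_j]\big\|_{L^1(\nu)}\to0 .
$$

Assumption 3 and boundedness of $\lambda$ show that $|D(u,u')|$ is at most a constant times

$$
\mathbb E_{\rm exp}\big[|\tilde\gamma_Z(u)-\tilde\gamma_Z(u')|+|\gamma_Z(u)-\gamma_Z(u')|\big]+|\alpha(u)-\alpha(u')|+|\gamma(u)-\gamma(u')| .
$$

Since $\gamma(1_A)\ge\nu(A)/C$, dominated convergence in $Z$ yields

$$
\sum_{A\in\mathcal A_j}\frac{|D(1_A,1_A)|}{\gamma(1_A)}\to0 .
$$

By (5), this sum equals $2\sum_{A\in\mathcal A_j}|e(1_A)|$, which is nondecreasing in $j$. Thus $e$ vanishes on a generating algebra, so $e=0$ and $D=0$.

*Step 3: the identified quantities.* Lemma 1 with $H=1$ gives $\mathbb E_{\rm pair}\lambda=Q_*(1,1)=\eta_t(x)$. For centered $h$, take $H(w,w')=h(w)+h(w')$. Then

$$
\mathbb E_{\rm pair}[\lambda H]=2Q_*(f,1)=\alpha(mf)-\alpha(f)\gamma(m)-\gamma(mf).
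$$

The last two terms are observable, and $\alpha(mf)=\mathbb E_{\rm obs}[Y(t)h(W)\mid x]$. Together with $\eta_t(x)$, this identifies that expectation for every bounded $h$. It therefore identifies $\mathbb E_{\rm obs}[Y(t)\mid x,W]$. ∎

### Proof of Theorem 2

It suffices to treat one arm. Put $\|\Theta\|_S=\|\Theta S\|+\delta\|\Theta\|$.

*Step 1: an exact error identity.* Apply (2) to $h=\theta^\top(\phi-c)$. By linearity, continuity in $\Theta$, and Theorem 1,

$$
a^\top\Theta b-\eta_t(x)=-\langle\ell,M(\Theta)\rangle \tag{6}
$$

for every symmetric Hilbert–Schmidt $\Theta$.

*Step 2: uniform noise bounds.* Let $M_i^\circ$ and $M^\circ$ denote $\hat M_i$ and $\hat M$ computed with the true $o,O,c$. Then $\mathbb EM^\circ=M$. We claim that, with random factors that do not depend on $\Theta$,

$$
\|M^\circ(\Theta)-M(\Theta)\|\le O_p(n^{-1/2})(1+\|\Theta\|_S), \tag{7}
$$

$$
\|\hat M(\Theta)-M^\circ(\Theta)\|+|\hat a^\top\Theta\hat b-a^\top\Theta b|\le O_p(\sqrt r)(1+\|\Theta\|_S). \tag{8}
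$$

We use two facts. An average of $n$ iid Hilbert-valued variables $V_i$ has mean squared deviation at most $\mathbb E\|V_1\|^2/n$. The norm of a contraction of two tensors is at most the product of their norms.

The terms free of $\Theta$ satisfy the claims by the first fact and Markov's inequality. The map $\operatorname{Alt}$ costs a factor of at most two. Write $\phi_i=\phi(W_i)-c$ and $\iota_i=\chi(Z_i)\otimes g(Y_i)$.

For (7), Condition 4 gives $O_{Z_i}^\top\Theta\phi_i=A_{Z_i}^\top(\Theta S)^\top\phi_i$. The remaining term is therefore a contraction of $\Theta S$ with the centered average of the bounded tensors $\iota_i\otimes A_{Z_i}\otimes\phi_i$. It is $O_p(n^{-1/2})\|\Theta S\|$.

For (8), condition on the observational sample, and let $\Delta$ denote estimate minus truth. Then

$$
\hat O^\top\Theta(\phi_i-\Delta c)-O^\top\Theta\phi_i
=\Delta O^\top\Theta\phi_i-O^\top\Theta\Delta c-\Delta O^\top\Theta\Delta c .
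$$

Tensor with $\iota_i$ and average over $i$. The second term is at most $C\varepsilon\|\Theta S\|$, and the third is $O_p(r)\|\Theta\|$.

The first term is a contraction of $\Theta$ with the average of $\iota_i\otimes\Delta O_{Z_i}\otimes\phi_i$. Its centered part is $O_p(\sqrt{r/n})\|\Theta\|$. Its conditional mean is

$$
\mathbb E_{\rm exp}\big[\chi(Z)\otimes\tilde O_Z^\top\Theta\,\Delta O_Z\big],
$$

whose norm is at most $C\varepsilon\|\Theta S\|$ because $\tilde O_z=S\tilde A_z$.

Finally, $a$ and $b$ lie in the range of $S$, so

$$
|\hat a^\top\Theta\hat b-a^\top\Theta b|\le C\varepsilon\|\Theta S\|+\varepsilon^2\|\Theta\|.
$$

Since $\sqrt r+n^{-1/2}=O(\delta)$, these bounds prove (8).

*Step 3: an oracle inequality.* Condition 1 gives $\|\Theta(\hat S-S)\|\le O_p(1)\,\delta\|\Theta\|$. The norms $\|\cdot\|_S$ and $\|\cdot\|_{\hat S}$ thus bound each other up to $O_p(1)$ factors. Define

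$$
\rho(\delta)=\inf_\Theta\big\{\|M(\Theta)\|+\delta(1+\|\Theta\|_S)\big\}.
$$

By (7) and (8), the minimum in (3) is $O_p(\rho(\delta)^2)$. Applying the same bounds at $\hat\Theta$ gives

$$
\|M(\hat\Theta)\|+\delta\|\hat\Theta\|_S=O_p(\rho(\delta)). \tag{9}
$$

Now (6) and (8) imply $|\hat\eta_t(x)-\eta_t(x)|=O_p(\rho(\delta))$. It remains to bound $\rho$.

*Step 4: consistency and finite $U$.* By Condition 3 and the density argument in the proof of Theorem 1, the functions $f_\theta=\theta^\top(k-c)$ are dense among the mean-zero functions in $L^2(\gamma\,d\nu)$. Choose an orthonormal basis $f_{\theta_1},f_{\theta_2},\dots$ of that subspace, and put $\Theta_j=\sum_{i\le j}\theta_i\theta_i^\top$.

Let $R_z=\gamma_zG_z/\gamma$ and $\tilde R_z=\tilde\gamma_zG_z/\gamma$. These functions are uniformly bounded, and

$$
o_z=\int R_z\gamma\,d\nu,\qquad O_z=\int(k-c)R_z^\top\gamma\,d\nu,
$$

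with the same formulas for the experimental quantities. Conditional independence of the two units in a pair gives

$$
M(\Theta)=\mathbb E_{\rm exp}\big[\chi(Z)\otimes\operatorname{Alt}\{\tilde o_Zo_Z^\top+\tilde O_Z^\top\Theta O_Z\}\big]. \tag{10}
$$

At $\Theta_j$, the expression in braces equals $\int\tilde R_Z(P_jR_Z)^\top\gamma\,d\nu$, where $P_j$ projects onto the span of $1,f_{\theta_1},\dots,f_{\theta_j}$. It converges boundedly to

$$
\int\tilde R_ZR_Z^\top\gamma\,d\nu=\int\frac{\tilde\gamma_Z\gamma_Z}{\gamma}\,G_ZG_Z^\top\,d\nu, \tag{11}
$$

which is symmetric. Hence $M(\Theta_j)\to0$, and so $\rho(\delta)\to0$.

If $U$ is finite, the basis is finite and $M(\Theta_j)=0$ for some $j$. In that case $\rho(\delta)=O(\delta)$.

*Step 5: the rate when $S=\Sigma B$.* Since $O_z=\Sigma BA_z$, every coordinate of $R_z-o_z-A_z^\top B^\top(k-c)$ has mean zero and is orthogonal to all $f_\theta$. This function therefore vanishes, and so does its experimental counterpart. The symmetric matrix (11) thus equals

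$$
\tilde o_zo_z^\top+\tilde A_z^\top B^\top\Sigma BA_z.
$$

Subtracting it inside (10) gives

$$
\|M(\Theta)\|\le C\|S^\top\Theta S-B^\top\Sigma B\|_{\rm op}. \tag{12}
$$

Let $V=(\Sigma+\delta I)^{-1}$. Since $\|V\Sigma\|_{\rm op}\le1$,

$$
\|VS\|\le\|B\|,\qquad\|S^\top VS-B^\top\Sigma B\|_{\rm op}=\delta\|B^\top V\Sigma B\|_{\rm op}\le\delta\|B\|^2 .
$$

The operator $V$ need not be Hilbert–Schmidt, so we truncate it. Let $\Pi$ and $\Pi'$ project onto the left and right singular vectors of $S$ with singular values above $\delta$. Then

$$
\Pi S=S\Pi',\qquad\|(I-\Pi)S\|_{\rm op}\le\delta,\qquad\|V\Pi\|\le\|VS\|/\delta.
$$

Define the symmetric finite-rank operator

$$
\Theta^\circ=V-(I-\Pi)V(I-\Pi)=V\Pi+\Pi V-\Pi V\Pi .
$$

The second expression gives $\delta\|\Theta^\circ\|\le3\|B\|$. The first gives $\Theta^\circ S=VS-(I-\Pi)VS(I-\Pi')$. Consequently

$$
\|\Theta^\circ S\|\le2\|B\|,\qquad\|S^\top(V-\Theta^\circ)S\|_{\rm op}\le\delta\|B\| .
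$$

Thus $\|\Theta^\circ\|_S\le5\|B\|$, and (12) gives $\|M(\Theta^\circ)\|=O(\delta)$. So $\rho(\delta)=O(\delta)$. Adding the errors of the two arms and of $\hat\omega(x)$ completes the proof. ∎

### Proof of Theorem 3

Here $\delta\asymp n^{-1/2}$. Fix an arm, and write $M(\Theta)=v+\mathsf A\Theta$ and $F=(ab^\top+ba^\top)/2$.

Identity (6) gives $\mathsf A^*\ell=-F$. Let $\ell_0$ be the projection of $\ell$ onto the closure of the range of $\mathsf A$. By Step 4 above, $v$ lies in this closure. Hence (6) also holds with $\ell_0$.

Bounds (7) and (8) give $\|\hat{\mathsf A}-\mathsf A\|_{\rm op}+\|\hat F-F\|=O_p(\delta)$. Comparing the objective at $\hat\ell$ and at $\ell_0$ yields

$$
\|\hat\ell\|^2\le\|\ell_0\|^2+o_p(1),\qquad\|\mathsf A^*(\hat\ell-\ell_0)\|=o_p(1).
$$

Approximating $\ell_0$ by elements of the range of $\mathsf A$ shows that $\langle\hat\ell-\ell_0,\ell_0\rangle=o_p(1)$. With the norm bound, this gives $\|\hat\ell-\ell_0\|=o_p(1)$.

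Now let $\hat M$ and $M^\circ$ refer to the second half of the experiment. By (6),

$$
\begin{aligned}
\hat a^\top\hat\Theta\hat b+\langle\hat\ell,\hat M(\hat\Theta)\rangle-\eta_t(x)
={}&(\hat a^\top\hat\Theta\hat b-a^\top\hat\Theta b)+\langle\hat\ell,(\hat M-M^\circ)(\hat\Theta)\rangle\\
&+\langle\hat\ell-\ell_0,M(\hat\Theta)\rangle+\langle\hat\ell,(M^\circ-M)(\hat\Theta)\rangle .
\end{aligned}
$$

By (9), $\|\hat\Theta\|_S=O_p(1)$ and $\|M(\hat\Theta)\|=O_p(\delta)$. The first two terms are $O_p(\sqrt r)$ by (8), and the third is $o_p(\delta)$.

Let $\xi_i^\circ$ be $\xi_i$ with $M_i^\circ$ in place of $\hat M_i$. We have shown that $\hat\tau(x)+\bar\xi-\tau(x)$ is the centered average of the $\xi_i^\circ$, up to $o_p(n^{-1/2})$. Given the other data, these variables are iid and bounded by an $O_p(1)$ quantity, because $\|M_i^\circ(\hat\Theta)\|\le C(1+\|\hat\Theta S\|)$. Let $\sigma_n^2$ be their conditional variance.

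Since $\|\hat\Theta\|=O_p(1/\delta)$, the empirical root mean square of $\xi_i-\xi_i^\circ$ is $O_p(\sqrt r/\delta)=o_p(1)$. Hence $\hat\sigma-\sigma_n=o_p(1)$.

Fix a small $s>0$. When $\sigma_n\ge s$, the conditional Berry–Esseen theorem bounds the error probability by $0.05+o_p(1)$. When $\sigma_n<s$, Chebyshev's inequality bounds it by $s^2/\sigma_0^2+o_p(1)$. Taking $s^2\le0.05\,\sigma_0^2$ proves the probability statement. The length is $O_p(n^{-1/2})$ because $\hat\sigma=O_p(1)$. ∎

### Proof of Theorem 4

**(a)** *Features.* For an integer $j>d/2$, let $\Phi_j(s)\in H^j(\mathbb R^d)$ represent evaluation at $s$ in the Sobolev space. By Sobolev embedding, this Hilbert-valued map has bounded continuous derivatives of each order below $j-d/2$.

Let $q=\beta+p+3$, and let $\mathbf 1(z)$ indicate the cells $z=(x',t_0)$ with $x'\in\mathcal B$. Take

$$
\phi(w)=\Phi_1(w),\quad g(y)=\Phi_{q+\beta+1}(y),\quad
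\chi(z)=\mathbf 1(z)\Phi_p(x'),\quad\zeta(z,y)=\mathbf 1(z)\Phi_q(x',y).
$$

Condition 3 holds because $H^1(\mathbb R)$ contains $C_c^\infty(\mathbb R)$.

*Deconvolution.* If $f\in H^{j+\beta}(\mathbb R^d)$, divide its Fourier transform in the last variable by the characteristic function of a noise $\epsilon$. This gives $h$, linear in $f$, with

$$
\|h\|_{H^j}\le C\|f\|_{H^{j+\beta}},\qquad\mathbb E\,h(\cdot,y+\epsilon)=f(\cdot,y).
$$

The equality holds pointwise when $j>d/2$.

By compactness, the positivity and derivative conditions persist on an open interval $\mathcal I\supset[0,1]$. The map $(x',u)\mapsto(x',m_z(u))$ is then a diffeomorphism of $\mathcal B\times\mathcal I$ onto its image. For functions supported in a fixed compact subset, this change of variables is bounded in every Sobolev norm. The same holds for $u\mapsto f_W(u)$. Functions on $[0,1]$ extend linearly, and boundedly in any fixed Sobolev norm, to functions supported in a fixed compact subset of $\mathcal I$.

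Choose $\tilde\varrho,\varrho\in C_c^\infty(\mathcal B)$ with

$$
\mathbb E_{\rm exp}[\mathbf 1(Z)\tilde\varrho(X)]=\mathbb E_{\rm obs}[\mathbf 1(Z)\varrho(X)]=1.
$$

*Condition 2.* Put $\kappa_z=\tilde\gamma_z/\gamma_z$. In the indicated cells, define

$$
\Lambda_z(u,u')=\tilde\varrho(x')\,\frac{m(u)-m(u')}{\kappa_z(u)-\kappa_z(u')}\cdot
\frac{\alpha(u)\gamma(u')-\alpha(u')\gamma(u)}{\gamma_z(u)\gamma_z(u')} .
$$

The first quotient is a ratio of smooth divided differences, and its denominator does not vanish because $\partial_u\kappa_z\ne0$. So $\Lambda$ is smooth and antisymmetric.

Multiply by the same cutoff in $u$ and in $u'$, equal to one on $[0,1]$ and supported in $\mathcal I$. Change variables to $(x',m_z(u),m_z(u'))$, and deconvolve in the last two coordinates. The result is an antisymmetric function $L$ in every Sobolev space on $\mathbb R^{p+2}$, whose conditional mean given $(z,u,u')$ is $\Lambda_z(u,u')$.

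In particular $L\in H^p\otimes H^{q+\beta+1}\otimes H^{q+\beta+1}$, so $\lambda=\mathbf 1(z)L=\langle L/2,\psi\rangle$ is a contrast of the required form. Since

$$
\tilde\gamma_z(u)\gamma_z(u')-\tilde\gamma_z(u')\gamma_z(u)=\gamma_z(u)\gamma_z(u')\{\kappa_z(u)-\kappa_z(u')\},
$$

we have $Q_\lambda=Q_*$. Theorem 1 gives coverage.

*Condition 4.* The gauge (4) is $S=\int(k-c)J^\top d\nu$, where

$$
J(u)=\mathbb E_{\rm obs}\big[\mathbf 1(Z)\gamma_Z(u)\,\Phi_q(X,m_Z(u)+\epsilon_Y)\big].
$$

For $f\in H^{q+\beta}[0,1]$, extension, change of variables and deconvolution give $h_f\in H^q(\mathbb R^{p+1})$ with $\|h_f\|\le C\|f\|_{H^{q+\beta}}$ and

$$
\mathbb E\,h_f(x',m_z(u)+\epsilon_Y)=\varrho(x')f(u)/\gamma_z(u).
$$

Then $\langle J(u),h_f\rangle=f(u)$, so $Sh_f=\int(k-c)f\,d\nu$.

Taking $f=\alpha$ and $f=\gamma m$ gives $a$ and $b$. Taking the coordinates of $\gamma_zG_z$ and $\tilde\gamma_zG_z$ gives the columns of $O_z$ and $\tilde O_z$. The Hilbert-valued function $G_z(u)=\mathbb E\,g(m_z(u)+\epsilon_Y)$ has $q+\beta$ derivatives bounded uniformly in $z$. The squared Sobolev norms of these coordinates therefore have a uniformly bounded sum, which bounds $\|A_z\|$ and $\|\tilde A_z\|$.

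*Condition 5.* Since $q>\beta+1+(p+1)/2$, the Hilbert-valued function $J/\gamma$ has $\beta+1$ bounded derivatives. Extend each coordinate, change variables by $f_W$, and deconvolve $\epsilon_W$. This gives functions $h_j\in H^1(\mathbb R)$ with

$$
\mathbb E[h_j(W)\mid U=u]=J_j(u)/\gamma(u),\qquad\sum_j\|h_j\|_{H^1}^2<\infty .
$$

Let $B$ have columns $h_j$. Then $J/\gamma=B^\top k$, and $S=\int(k-c)k^\top B\,\gamma\,d\nu=\Sigma B$.

**(b)** For $\lambda=\langle\theta,\chi(z)\rangle(y-y')$, the entries of $Q_\lambda$ above the diagonal form the vector

$$
\tfrac12\,\mathbb E_{\rm exp}[\langle\theta,\chi(Z)\rangle\,\Xi(Z)].
$$

Suppose a vector $s$ is orthogonal to all of these. The coordinates of $\chi$ have dense span, so $s^\top\Xi(Z)=0$ almost surely, and nonsingularity gives $s=0$. Thus $Q_\lambda$ ranges over all symmetric matrices with zero diagonal, which include $Q_*$. This proves Condition 2. Condition 3 is assumed, and Conditions 4 and 5 are immediate. ∎

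### Proof of Proposition 1

Start from the model of Section 5. In each observational cell, let $p_u$ be the probability of $U=u$, and let $F_u$ be the outcome law given $U=u$. Write $K_u=K(\cdot\mid u)$. For small $s\ge0$, keep the law of $Z$, keep $F_0$ and $K_1$, and set

$$
p_0^s=(1-s)p_0,\qquad p_1^s=p_1+sp_0,\qquad
F_1^s=\frac{p_1F_1+sp_0F_0}{p_1+sp_0},\qquad K_0^s=\frac{K_0-sK_1}{1-s}.
$$

These are valid distributions, and the new proxy kernel is injective and the same in all cells. Moreover,

$$
p_0^s\,K_0^s\otimes F_0+p_1^s\,K_1\otimes F_1^s=p_0\,K_0\otimes F_0+p_1\,K_1\otimes F_1 .
$$

The observational distribution therefore does not depend on $s$.

Generate the experiment by randomizing treatment on $X\le1$ in the new model, where $P(U=1\mid X)=(1+s)/2$. The two studies' cell means still differ for small $s$, so Theorem 4(b) applies.

At a target $x>1$, the derivative of $\mathbb E_{\rm obs}[Y(t)\mid x]$ at $s=0$ is $\tfrac14(1-p_0/p_1)$. The ratio $p_0/p_1$ is $9$ for $t=1$ and $1/9$ for $t=0$. Hence

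$$
\tau^s(x)=0.2-\tfrac{20}{9}s+O(s^2).
$$

The experimental probabilities of $(T,W,Y)$ are positive, smooth in $s$, and constant in $X$. The Kullback–Leibler divergence between the $n$-unit experiments at $s$ and at $0$ is thus at most $Cns^2$.

Take $s=c_1n^{-1/2}$ with $c_1$ small. Pinsker's inequality bounds the total variation distance by $1/2$, while the two effects differ by at least $c_1n^{-1/2}$. Le Cam's two-point inequality gives the bound $c_0/n$. ∎
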